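\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\setlist[enumerate]{label=(\roman*)}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\DD}{\mathcal{D}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\dom}{\operatorname{dom}}

\begin{document}
\title{Merging the forward operators of a system of inclusions:\\ no finiteness principle for Lipschitz monotone operators}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask when the forward operators of a system of monotone inclusions can be replaced by a single Lipschitz monotone operator, and whether this can be decided by examining a bounded number of points at a time. Two points suffice for monotonicity alone and for Lipschitz continuity alone. We prove that for the two properties together no number of points suffices in any dimension $n\ge14$, even if an arbitrary constant factor may be lost. The failure already occurs for two variational inequalities with skew linear operators on polyhedral cones. We also prove a positive result. For $m$ strongly monotone data points with condition number $\kappa$, the subsets of $2n+4$ points determine the least Lipschitz constant of a monotone extension up to a factor $O(\log(m\kappa))$.

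\bigskip
\noindent{\bf Keywords:} Systems of inclusions, Monotone operators, Lipschitz extension, Operator interpolation, Finiteness principle

\noindent{\bf Mathematics Subject Classification (2020):} 47H05, 54C20, 49J40.
\end{abstract}

\section{Introduction}
This paper concerns the system studied by D\'iaz Mill\'an \cite{DM}:
\begin{equation}\label{system}
\mbox{find } x^*\in\RR^n \mbox{ with } 0\in A_i(x^*)+B_i(x^*),\qquad i=1,\dots,m,
\end{equation}
where the forward operators $A_i$ are single-valued and monotone and the $B_i$ are maximal monotone. The forward operators enter \eqref{system} only through the set
\begin{equation}\label{data}
G=\{(x,A_i(x)):x\in\dom B_i,\ 1\le i\le m\}.
\end{equation}
The method of \cite{DM} visits the components one at a time and, having no Lipschitz constant to work with, runs a linesearch for each. We ask when all the $A_i$ can be merged into one Lipschitz monotone operator without changing any inclusion, and whether this too can be examined a few pieces at a time.

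For nonempty $G\subset\RR^n\times\RR^n$, let $L(G)\in[0,\infty]$ be the least Lipschitz constant of a monotone map $\RR^n\to\RR^n$ whose graph contains $G$. Let $L_k(G)$ be the supremum of $L(G')$ over subsets $G'\subset G$ with at most $k$ elements. The question is whether there are $k$ and $C$, depending only on $n$, such that
\begin{equation}\label{FP}
L(G)\le C\,L_k(G)\qquad\mbox{for all }G.
\end{equation}

A statement of this form is called a finiteness principle. It holds with $k=2$ and no loss for Lipschitz maps \cite{Kir}, for maximal monotone operators \cite{Minty}, and for cocoercive operators \cite{RTBG}. With larger $k$ and $C$ it holds for smooth functions \cite{Fef}, nonnegative smooth functions \cite{FIL} and Lipschitz selections \cite{FS}; see \cite{Drake} for convex functions. Extension of finite data by monotone Lipschitz operators arises in the worst-case analysis of splitting methods. The closest earlier work is that of Ryu, Taylor, Bergeling and Giselsson \cite{RTBG}, who showed with three points in the plane that the two-point conditions are insufficient for this class. The lack of interpolation conditions for such classes is discussed in \cite{RBCH}. A three-point example leaves \eqref{FP} open for every $k\ge3$.

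We show that \eqref{FP} is false for every $k$ and $C$ when $n\ge14$ (Theorem \ref{main}). It is false even for consistent systems \eqref{system} with two components, where $A_1=0$, $A_2$ is skew and linear, and the $B_i$ are normal cones of polyhedral cones. There is also a single compact set for which every $L_k$ is finite and $L$ is infinite. In the other direction, \eqref{FP} holds with $k=2n+4$ and a logarithmic loss for strongly monotone data (Theorem \ref{logbound}).

The counterexample rests on the quantity tested by the linesearch of \cite{DM}, namely the component of the operator along a line. This component is nondecreasing. We arrange that it stays in a fixed interval, while a Lipschitz constant $K$ forces it to increase on average by about $1/K$ at each of $r$ scales. Hence $K$ is at least of order $r$. On the other hand, only boundedly many scales matter to any $k$ data points.

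\section{Preliminaries}
We write $N_C$ for the normal cone of a closed convex set $C$, and $e_i$ for the standard basis vectors. The space $\mathbb S^3$ of symmetric $3\times3$ matrices carries the trace inner product and the semidefinite order $\preceq$. For $p\in\RR^3$ we put $p^{\otimes2}=pp^T$. By the Arzel\`a--Ascoli theorem, $L(G)$ is attained when it is finite.

For a finite monotone set $G=\{(x_i,u_i)\}_{i=1}^m$ and $\omega\in\RR^m$, put
\[
Q_{ij}=\la u_i-u_j,x_i-x_j\ra\ge0,\quad X\omega=\sum_i\omega_ix_i,\quad U\omega=\sum_i\omega_iu_i,\quad V(\omega)=\sum_{i<j}Q_{ij}|\omega_i\omega_j|.
\]
Let $W=\{\omega:\sum_i\omega_i=0\}$, and let $\Delta$ be the unit simplex of $\RR^m$. Expanding $Q_{ij}$ gives
\begin{equation}\label{ident}
\la X\omega,U\omega\ra=-\sum_{i<j}Q_{ij}\omega_i\omega_j\quad(\omega\in W),\qquad
V(\mu)=\sum_i\mu_i\la u_i,x_i-X\mu\ra\quad(\mu\in\Delta).
\end{equation}

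\begin{proposition}\label{known}
Let $F:\RR^m\to\RR^m$ be continuous.
\begin{enumerate}
\item There is $\mu\in\Delta$ with $-F(\mu)\in N_\Delta(\mu)$.
\item If $F$ is strongly monotone, then $F$ is onto.
\end{enumerate}
\end{proposition}
\begin{proof}
See \cite{HS} for (i). Item (ii) follows from Minty's theorem \cite{Minty}.
\end{proof}

A nonzero vector of a subspace of $\RR^m$ is \emph{elementary} if its support is minimal among the nonzero vectors of that subspace.

\begin{proposition}\label{elementary}
Elementary vectors with the same support are proportional. Every vector $\omega$ of the subspace is a sum of at most $m$ elementary vectors $\omega'$, each satisfying $|\omega'_i|\le|\omega_i|$ for all $i$.
\end{proposition}
\begin{proof}
See \cite{Rock}.
\end{proof}

The next lemma is a variant of the transportation formula of \cite{BSS}.

\begin{lemma}\label{transport}
Let $A:\RR^n\to\RR^n$ be monotone, $u_i=A(x_i)$ and $\mu\in\Delta$. If $e$ is a unit vector and $t\mapsto\la A(X\mu+te),e\ra$ is $K$-Lipschitz, then
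$|\la A(X\mu)-U\mu,e\ra|\le2\sqrt{KV(\mu)}$.
\end{lemma}
\begin{proof}
Put $x=X\mu$. By \eqref{ident}, for all $t\in\RR$,
\[
0\le\sum_i\mu_i\la A(x+te)-u_i,x+te-x_i\ra\le Kt^2+t\la A(x)-U\mu,e\ra+V(\mu).
\]
Hence the discriminant of the right-hand side is nonpositive.
\end{proof}

For a skew linear map $S$ and sets $P_1,P_2\subset\RR^n$, define
\[
G_S(P_1,P_2)=\{(0,0)\}\cup\{(x,0):x\in P_1\}\cup\{(x,Sx):x\in P_2\}.
\]

\begin{lemma}\label{cones}
Let $C_1,C_2$ be the convex cones generated by finite sets $P_1,P_2$. Then
\[
L(G_S(C_1,C_2))=L(G_S(P_1,P_2)),\qquad L_k(G_S(C_1,C_2))\le L_{nk+1}(G_S(P_1,P_2)).
\]
\end{lemma}
\begin{proof}
Let $A$ be a $K$-Lipschitz monotone extension of $G_S(P_1,P_2)$. By Lemma \ref{transport} with $V=0$, it equals $0$ on the convex hull of $P_1\cup\{0\}$ and $S$ on that of $P_2\cup\{0\}$. A subsequential limit of $A(\varepsilon\,\cdot)/\varepsilon$ as $\varepsilon\downarrow0$ is then a $K$-Lipschitz monotone extension of $G_S(C_1,C_2)$. This proves the equality. The inequality follows by applying it to subsets of $P_1,P_2$, since each point of $C_i$ is generated by at most $n$ points of $P_i$.
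\end{proof}

\section{The Construction}
Identify $\RR^{14}$ with $\mathbb S^3\times\mathbb S^3\times\RR\times\RR$ and consider the skew map
\[
S(h,l,\xi,t)=(l,-h,-t,\xi).
\]
For $a=(0,l,\xi',0)$ and $b=(h,0,\xi,0)$ we write
\[
[a,b]:=\la h,l\ra=\la Sb,b-a\ra .
\]
On the set of digits $\DD=\{-2,-1,1,2\}$ define a probability $\pi$ and a sign $\chi$ by
\[
\pi(\pm1)=\tfrac13,\quad\pi(\pm2)=\tfrac16,\qquad\chi(-1)=\chi(2)=1,\quad\chi(1)=\chi(-2)=-1.
\]
The two values of $\chi$ are equally likely. Conditionally on either, a digit has mean $0$ and second moment $2$.

\begin{center}
\fbox{\begin{minipage}{0.96\textwidth}
{\bf Construction A.} Fix an integer $r\ge22$, and put $\theta=r^{-9}$ and $J=r^{4r}$.

\medskip
{\bf Step 0 (Points):} For $d,d'\in\DD^r$ and $\eta,\eta'\in\ZZ$, set
\[
y_i=r^{-4i}d_i,\quad y'_j=r^{4j-1}d'_j,\quad p=\Big(1,\sum_iy_i,\eta\Big),\quad p'=\Big(\eta',\sum_jy'_j,1\Big),
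\]
\[
f(d)=\sum_ir^{-6i}\chi(d_i),\qquad g(d')=-\sum_jr^{6j}\chi(d'_j),
\]
\[
b(d,\eta)=\big(p^{\otimes2}+e_3^{\otimes2},0,f(d),0\big),\qquad a(d',\eta')=\big(0,(p')^{\otimes2}+e_1^{\otimes2},g(d'),0\big).
\]

{\bf Step 1 (Configurations):} A \emph{configuration} is a tuple $(d,d',\eta,\eta')$ with
\begin{equation}\label{incidence}
\eta+\eta'+\sum_{i<j}y_iy'_j=0.
\end{equation}
Its weight is $\prod_i\pi(d_i)\pi(d'_i)$. Let $\Omega_q$ be the set of configurations with $|\eta|\le qJ$.

\medskip
{\bf Step 2 (Averaging):} For $1\le s\le r$, a \emph{cell of level $s$} is the set of configurations with given values of
\[
(d_i)_{i<s},\qquad(d'_j)_{j>s},\qquad\zeta_s:=\eta+\sum_{s\le i<j}y_iy'_j.
\]
The values of $(\chi(d_s),\chi(d'_s))$ split it into four \emph{quarters}. Let $E_s$ replace a function of configurations by its weighted average on each quarter of level $s$. Put $a_s=E_sa$, $b_s=E_sb$.

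\medskip
{\bf Step 3 (Data):} Let $P_1$ consist of the values on $\Omega_{r+1}$ of all $a_s$ and $a_s-\theta a_{s+1}$. Let $P_2$ consist of those of all $b_s$ and $b_{s+1}-\theta b_s$. For $M\ge1$, put $D_M(h,l,\xi,t)=(Mh,Ml,M\xi,t)$ and
\[
G^r=G_S(P_1,P_2),\qquad G^r_M=\{(D_Mx,D_M^{-1}u):(x,u)\in G^r\}.
\]
\end{minipage}}
\end{center}

The products $y_iy'_j$ with $i<j$ are integers, so each $(d,d',\eta)$ determines exactly one configuration. Thus $\Omega_q$ has weight $2qJ+1$ for integers $q\ge0$, and
\[
|G^r|\le1+4r\,16^r\big(2(r+1)J+1\big)\le r^{6r}.
\]
A cell of level $s$ is parametrized by the digits $(d_i)_{i\ge s}$ and $(d'_j)_{j\le s}$. Under the normalized weight these are independent with law $\pi$. On a cell, $\eta$ varies by at most $4r^{4r-3}\le J$.

\section{Extension Analysis}
We begin with a sufficient condition for extension that applies to any finite monotone set. For a nonempty finite set $T\subset(0,\infty)$, define
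\[
\Sigma_T(\omega)=\frac1{|T|}\sum_{\lambda\in T}\sum_{i<j}Q_{ij}\min\{\lambda\omega_i^2,\ \omega_j^2/\lambda\}.
\]
This function is nondecreasing in each $|\omega_i|$, and its square root is Lipschitz. In the proof below, a point of the extension is a barycenter of the data plus a correction $(w,w)$. That form is adapted from the construction of Bauschke and Wang \cite{BW}. The Lipschitz bound comes from the way the weights are selected.

\begin{proposition}\label{criterion}
Let $G$ be finite and monotone, and let $K>0$. If
\begin{equation}\label{crit}
\|U\omega\|\le K\|X\omega\|+\sqrt{K\,\Sigma_T(\omega)}\qquad\mbox{for all }\omega\in W,
\end{equation}
then $L(G)\le7K$.
\end{proposition}
\begin{proof}
Dividing the $u_i$ by $K$, we may assume $K=1$. Put
\[
\Theta(\mu)=\frac1{|T|}\sum_{\lambda\in T}\sum_{i<j}Q_{ij}\min\{\lambda\mu_i,\mu_j\}\,(e_i+e_j/\lambda).
\]
Let $\mu,\mu'\in\Delta$ and $\omega=\mu-\mu'$. The difference $\min\{\lambda\mu_i,\mu_j\}-\min\{\lambda\mu'_i,\mu'_j\}$ equals $\vartheta\lambda\omega_i+(1-\vartheta)\omega_j$ for some $\vartheta\in[0,1]$. Its product with $\omega_i+\omega_j/\lambda$ is $\omega_i\omega_j+\vartheta\lambda\omega_i^2+(1-\vartheta)\omega_j^2/\lambda$. By \eqref{ident},
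\begin{equation}\label{theta}
\la\Theta(\mu)-\Theta(\mu'),\omega\ra+\la X\omega,U\omega\ra\ge\Sigma_T(\omega).
\end{equation}
Define
\[
\Gamma=\big\{(X\mu+w,\,U\mu+w):\ \mu\in\Delta,\ w\in\RR^n,\ (X+U)^Tw-\Theta(\mu)\in N_\Delta(\mu)\big\}.
\]
Since $\Theta(e_i)=0$, we have $G\subset\Gamma$. Take $(x,u),(x',u')\in\Gamma$, coming from $(\mu,w)$ and $(\mu',w')$. The monotonicity of $N_\Delta$ and \eqref{theta} give
\[
\la u-u',x-x'\ra=\la X\omega,U\omega\ra+\la w-w',(X+U)\omega\ra+\|w-w'\|^2\ge\Sigma_T(\omega)+\|w-w'\|^2.
\]
So $\Gamma$ is monotone. Combining this inequality with \eqref{crit},
\[
\|u-u'\|\le\|x-x'\|+2\|w-w'\|+\sqrt{\Sigma_T(\omega)}\le\|x-x'\|+\sqrt{5\|x-x'\|\,\|u-u'\|},
\]
which implies $\|u-u'\|\le7\|x-x'\|$.

It remains to show that $\Gamma$ has full domain. Given $z\in\RR^n$, substitute $w=\frac12(z-(X+U)\mu)$ in the definition of $\Gamma$. Proposition \ref{known}(i) then gives $(x,u)\in\Gamma$ with $x+u=z$. By monotonicity, $z\mapsto x$ is well defined and nonexpansive. Moreover $\la x-x',z-z'\ra\ge\|x-x'\|^2\ge\|z-z'\|^2/64$, so this map is onto by Proposition \ref{known}(ii).
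\end{proof}

The positive result follows from this criterion. For comparison, the data in the next theorem are $\gamma/K^2$-cocoercive, so the two-point theory \cite{RTBG} gives the bound $K^2/\gamma$.

\begin{theorem}\label{logbound}
Let $G\subset\RR^n\times\RR^n$ have $m\ge2$ elements, with $Q_{ij}\ge\gamma\|x_i-x_j\|^2$ for some $\gamma>0$. If $K=L_{2n+4}(G)$ is finite, then
$L(G)\le2240\,K\log_2(mK/\gamma)$.
\end{theorem}
\begin{proof}
Note that $K\ge\gamma$. We first show that
\begin{equation}\label{bary}
\|U\omega\|\le K\|X\omega\|+\sqrt{8KV(\omega)}\qquad(\omega\in W).
\end{equation}
By homogeneity, assume $\omega=\mu^+-\mu^-$ with $\mu^\pm\in\Delta$ disjointly supported. Choose a unit vector $e$ with $\la U\omega,e\ra=\|U\omega\|$. By \eqref{ident}, the set of $\mu\in\Delta$ with $X\mu=X\mu^\pm$ and $V(\mu)=V(\mu^\pm)$ is cut out of $\RR^m_+$ by $n+2$ linear equations. So $\pm\la U\mu,e\ra$ attains its maximum on this set at a point with at most $n+2$ nonzero entries. The data on the supports of the two maximizers have a $K$-Lipschitz monotone extension. Applying Lemma \ref{transport} to it gives
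\[
\|U\omega\|\le K\|X\omega\|+2\sqrt{KV(\mu^+)}+2\sqrt{KV(\mu^-)},
\]
and \eqref{bary} follows.

Now let $q=\lceil\log_2(mK/\gamma)\rceil$ and $T=\{2^s:s\in\ZZ,\ |s|\le q\}$. Fix $\omega\in W$ and put $Z=|T|\,\Sigma_T(\omega)$. A pair with $|\omega_j|\le|\omega_i|$ contributes to $Z$ at least $Q_{ij}|\omega_i\omega_j|/2$ if $|\omega_j|\ge2^{-q}|\omega_i|$, and at least $2^qQ_{ij}\omega_j^2$ otherwise. Assume that $|\omega_1|$ is maximal, and set
\[
I=\{j:|\omega_j|<2^{-q}|\omega_1|\},\qquad\omega'=\omega-\sum_{j\in I}\omega_j(e_j-e_1),\qquad\delta=\sum_{j\in I}|\omega_j|\,\|x_j-x_1\|.
\]
Then $|\omega'_1|\le2|\omega_1|$, so $V(\omega')\le4Z$. Also $\delta^2\le m2^{-q}Z/\gamma\le Z/K$. By \eqref{bary} for $\omega'$,
\[
\|U\omega\|\le K\|X\omega\|+2K\delta+\sqrt{32KZ}\le K\|X\omega\|+8\sqrt{KZ}.
\]
Thus \eqref{crit} holds with the constant $64|T|K$. Finally, $|T|=2q+1\le5\log_2(mK/\gamma)$.
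\end{proof}

We turn to Construction A.

\begin{lemma}\label{properties}
The averages have the form
\[
b_s=\Big(h_s,0,\sum_{i\le s}r^{-6i}\chi(d_i),0\Big),\qquad a_s=\Big(0,l_s,-\sum_{j\ge s}r^{6j}\chi(d'_j),0\Big),
\]
where $h_s,l_s\succeq0$ are constant on each cell of level $s$. Whenever the indices are in range:
\begin{enumerate}
\item $E_sb_{s+1}=b_s$ and $E_{s+1}a_s=a_{s+1}$;
\item $[a_s,b_s]\le27$ and $[a_s,b_{s+1}]\le27$;
\item $\theta h_s\preceq\frac12h_{s+1}$ and $\theta l_{s+1}\preceq\frac12l_s$. In particular, $G^r$ is monotone.
\end{enumerate}
\end{lemma}
\begin{proof}
Put $v_i=r^{-4i}(0,1,-\sum_{j>i}y'_j)$ and $v'_j=r^{4j-1}(-\sum_{i<j}y_i,1,0)$. By \eqref{incidence},
\begin{equation}\label{split}
p=p_s+\sum_{i\ge s}d_iv_i,\qquad p'=p'_s+\sum_{j\le s}d'_jv'_j,
\end{equation}
where
\[
p_s=\Big(1,\sum_{i<s}y_i,\zeta_s\Big),\qquad p'_s=\Big(-\zeta_s-\sum_{i<s<j}y_iy'_j,\ \sum_{j>s}y'_j,\ 1\Big).
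\]
The vectors $p_s,p'_s,v_i,v'_j$ occurring in \eqref{split} are constant on a cell of level $s$. Averaging over a quarter gives the stated form, with
\[
h_s=p_s^{\otimes2}+2\sum_{i\ge s}v_i^{\otimes2}+e_3^{\otimes2},\qquad l_s=(p'_s)^{\otimes2}+2\sum_{j\le s}(v'_j)^{\otimes2}+e_1^{\otimes2}.
\]

(i) Substitute $p_{s+1}=p_s+d_sv_s$ in $h_{s+1}$ and $p'_s=p'_{s+1}+d'_{s+1}v'_{s+1}$ in $l_s$, and average.

(ii) At every configuration, $|\la p,p'\ra|=|\sum_{i\ge j}y_iy'_j|\le4/(1-r^{-4})\le5$. Hence $[a,b]=2+\la p,p'\ra^2\le27$. By \eqref{split}, on a cell of level $s$ the vector $b$ depends only on $(d_i)_{i\ge s}$ and $a$ only on $(d'_j)_{j\le s}$. So every value of $a$ on the cell occurs together with every value of $b$. Now $a_s$ is a convex combination of these values of $a$, while $b_s$ and $b_{s+1}$ are convex combinations of these values of $b$.

(iii) Since $v_s=r^4v_{s+1}-r^3d'_{s+1}e_3$, we have
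\[
v_s^{\otimes2}\preceq2r^8v_{s+1}^{\otimes2}+8r^6e_3^{\otimes2}\preceq r^8h_{s+1}.
\]
Also $p_s^{\otimes2}\preceq2p_{s+1}^{\otimes2}+8v_s^{\otimes2}$. Therefore $h_s\preceq2h_{s+1}+10v_s^{\otimes2}\preceq11r^8h_{s+1}$, and $11r^8\theta\le\frac12$. The argument for $l$ is the same, starting from $v'_{s+1}=r^4v'_s-r^3d_se_1$. Thus all points of $P_1\cup P_2$ have positive semidefinite matrix parts. So $[\cdot,\cdot]\ge0$ on $P_1\times P_2$, and $G^r$ is monotone.
\end{proof}

The next lemma controls all linear relations among the points of $P_1\cup P_2$, uniformly in $r$.

\begin{lemma}\label{relations}
For the set $G^r$, if $X\omega=0$ then $\|U\omega\|^2\le2016\,V(\omega)$.
\end{lemma}
\begin{proof}
Take any four points $b=b(d,\eta)$, $\bar b=b(\bar d,\bar\eta)$, $a=a(d',\eta')$, $\bar a=a(\bar d',\bar\eta')$ from Step 0, without imposing \eqref{incidence}. We claim that
\begin{equation}\label{four}
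|f(d)-f(\bar d)|\,|g(d')-g(\bar d')|\le56\big([a,b]+[a,\bar b]+[\bar a,b]+[\bar a,\bar b]\big).
\end{equation}
We may assume $d\ne\bar d$ and $d'\ne\bar d'$. Let $i$ be the first index at which $d,\bar d$ differ, and $j$ the last at which $d',\bar d'$ differ. The left side of \eqref{four} is at most $9r^{6(j-i)}$. Each bracket is at least $2$, which settles the case $j\le i$. Suppose $j>i$. The number $\la p-\bar p,p'-\bar p'\ra$ is the product of the two middle coordinates, whose moduli are at least $0.9r^{-4i}$ and $0.9r^{4j-1}$. Hence
\[
9r^{6(j-i)}\le9r^{8(j-i)-2}\le14\la p-\bar p,p'-\bar p'\ra^2.
\]
Expanding the inner product into four terms and using the Cauchy--Schwarz inequality proves \eqref{four}.

Let $X\omega=0$. Comparing coordinates, there is $\nu\in\RR$ with
\[
\sum_{x_i\in P_2}\omega_ix_i=(0,0,\nu,0)=-\sum_{x_i\in P_1}\omega_ix_i,\qquad U\omega=(0,0,0,\nu).
\]
Assume $\nu\neq0$. Writing out the averages $b_s$ and $a_s$, we express the two sums as $\int b\,d\sigma$ and $\int a\,d\sigma'$, with finitely supported signed measures $\sigma,\sigma'$ on $\DD^r\times\ZZ$. Lemma \ref{properties}(iii) gives $h_{s+1}+\theta h_s\preceq3(h_{s+1}-\theta h_s)$, and similarly for $l$. Consequently
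\begin{equation}\label{nine}
\iint[a,b]\,d|\sigma|\,d|\sigma'|\le9V(\omega).
\end{equation}
The matrix part of $b$ has $(1,1)$ entry $1$, and that of $a$ has $(3,3)$ entry $1$. So $\sigma$ and $\sigma'$ have total mass zero. For arbitrary $(\bar d,\bar\eta)$ and $(\bar d',\bar\eta')$ it follows that
\[
\nu^2\le\iint|f-f(\bar d)|\,|g-g(\bar d')|\,d|\sigma|\,d|\sigma'|.
\]
Apply \eqref{four}, and average the barred variables with respect to the normalizations of $|\sigma|$ and $|\sigma'|$. Each of the four brackets yields the integral in \eqref{nine}. Thus $\nu^2\le56\cdot4\cdot9\,V(\omega)$.
\end{proof}

\begin{proposition}\label{small}
For each $r$ and all sufficiently large $M$, we have $L_k(G^r_M)\le15000\,k^42^k$ for every $k$.
\end{proposition}
\begin{proof}
Fix a subset of $G^r$ with $k$ elements, and let $X,U,V,\Sigma_T$ refer to it. By Proposition \ref{elementary}, $\ker X$ has at most $2^k$ elementary vectors up to scaling. Let $T$ consist of $1$ and all ratios $|\omega_j/\omega_i|$, $i<j$, of nonzero entries of these vectors. Then $|T|\le k^22^k$, and $V(\omega)\le|T|\,\Sigma_T(\omega)$ for every elementary $\omega$. Put $c_k=2016\,k^42^k$. By Lemma \ref{relations} and Proposition \ref{elementary},
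\[
\|U\omega\|\le\sqrt{c_k\Sigma_T(\omega)}\qquad(\omega\in\ker X).
\]
The distance from any $\omega\in\RR^k$ to $\ker X$ is bounded by a multiple of $\|X\omega\|$. Since $U$ and $\sqrt{\Sigma_T}$ are Lipschitz, there is $M_0\geq1$ with
\[
\|U\omega\|\le M_0\|X\omega\|+\sqrt{c_k\Sigma_T(\omega)}\qquad(\omega\in\RR^k).
\]
Passing to $G^r_M$ preserves $Q_{ij}$ and does not increase $\|U\omega\|$. It multiplies $\|X\omega\|$ by $M$, because every $x_i$ has last coordinate zero. For $M\ge M_0$, Proposition \ref{criterion} therefore gives an extension with constant $7c_k$. There are only finitely many subsets, so one threshold serves for all.
\end{proof}

\begin{proposition}\label{large}
For every $M\ge1$, we have $L(G^r_M)\ge10^{-4}r$.
\end{proposition}
\begin{proof}
Assume that $K=L(G^r_M)$ is finite, and let $C_i$ be the cone generated by $P_i$. By Lemma \ref{cones}, some $K$-Lipschitz monotone map $\tilde A$ equals $0$ on $D_MC_1$ and $D_M^{-1}SD_M^{-1}$ on $D_MC_2$. Then $A=D_M\tilde AD_M$ is monotone, equals $0$ on $C_1$ and equals $S$ on $C_2$. Its last component, denoted by $\alpha$, is $K$-Lipschitz in the last variable.

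Let $x=a+\tau b$, with arbitrary $a\in C_1$, $b\in C_2$ and $\tau>0$. Monotonicity between $x$ and the origin, and between $x$ and large multiples of $\tilde a\in C_1$ and $\tilde b\in C_2$, gives
\begin{equation}\label{signs}
\la A(x),x\ra\ge0,\qquad\la A(x),\tilde a\ra\le0,\qquad\la A(x),\tilde b\ra\le[a,\tilde b].
\end{equation}
In particular,
\begin{equation}\label{range}
0\le-\la A(x),a\ra/\tau\le\la A(x),b\ra\le[a,b].
\end{equation}
Define functions of configurations by
\[
\varphi_s^\pm=\big\la A(a_s+r^{12s\pm1}b_s),b_s\big\ra.
\]
They are constant on quarters of level $s$. By monotonicity, \eqref{range} and Lemma \ref{properties}(ii), we have $0\le\varphi_s^-\le\varphi_s^+\le27$ on $\Omega_{r+1}$. Let $\EE$ denote the weighted average over $\Omega_r$.

\medskip
(a) \emph{Little is lost between consecutive levels.} Fix $s<r$ and work on $\Omega_{r+1}$. Put
\[
\tau=r^{12s+1},\quad\tau'=r^{12s+11},\quad x=a_s+\tau b_s,\quad x'=a_{s+1}+\tau'b_{s+1}.
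\]
Since $a_s-\theta a_{s+1}\in C_1$ and $b_{s+1}-\theta b_s\in C_2$, inequalities \eqref{signs} and \eqref{range} yield
\[
\la A(x),x\ra\le27\tau,\qquad\theta\la A(x),a_{s+1}\ra\ge\la A(x),a_s\ra\ge-27\tau,
\]
\[
-\theta\la A(x'),b_s\ra\le\la A(x'),b_{s+1}-\theta b_s\ra\le[a_{s+1},b_{s+1}-\theta b_s]\le27.
\]
Insert these bounds in $\la A(x),x'-x\ra\le\la A(x'),x'-x\ra$ and divide by $\tau'$. As $\tau/(\theta\tau')=1/r$, we get
\begin{equation}\label{edge}
\la A(x),b_{s+1}\ra\le\varphi_{s+1}^-+\la A(x'),a_{s+1}-a_s\ra/\tau'+81/r.
\end{equation}
The functions $\psi=27-\la A(x),b_{s+1}\ra$ and $\psi'=-\la A(x'),a_s\ra/\tau'$ are nonnegative, by \eqref{signs} and Lemma \ref{properties}(ii). By Lemma \ref{properties}(i),
\[
E_s\psi=27-\varphi_s^+\le27,\qquad E_{s+1}\psi'=-\la A(x'),a_{s+1}\ra/\tau'\le27.
\]
So \eqref{edge} reads
\[
\varphi_s^+\le\varphi_{s+1}^-+(\psi-E_s\psi)+(\psi'-E_{s+1}\psi')+81/r.
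\]
The weighted sum of $\psi-E_s\psi$ over the quarters of level $s$ that meet $\Omega_r$ is zero. These quarters lie in $\Omega_{r+1}$. Their part outside $\Omega_r$ has weight at most $2J$, and there $\psi-E_s\psi\ge-27$. Hence $\EE(\psi-E_s\psi)\le27/r$. The same argument applies to $\psi'$ at level $s+1$, and so
\begin{equation}\label{loss}
\EE\varphi_s^+\le\EE\varphi_{s+1}^-+135/r.
\end{equation}

\medskip
(b) \emph{The increase is small on some cell.} Summing \eqref{loss} gives
\[
\sum_{s=1}^r\EE(\varphi_s^+-\varphi_s^-)\le27+135=162.
\]
Fix $s$ with $\EE(\varphi_s^+-\varphi_s^-)\le162/r$. The cells of level $s$ that meet $\Omega_{r-1}$ lie in $\Omega_r$ and carry at least half its weight. On one of them, the average of $\varphi_s^+-\varphi_s^-$ is thus at most $324/r$. Its four quarters have equal weight, so on each of them
\begin{equation}\label{quiet}
\varphi_s^+-\varphi_s^-\le1296/r.
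\end{equation}

\medskip
(c) \emph{Two half-lines from this cell cross.} Fix one of these quarters. Let $\xi$ be the third component of $b_s$, and set $\varepsilon(\tau)=\alpha(a_s+\tau b_s)-\tau\xi$. Lemma \ref{transport}, applied to the midpoint of $2a_s$ and $2\tau b_s$, gives
\[
|\varepsilon(\tau)|\le2\sqrt{27K\tau}\qquad(\tau>0).
\]
Now take $\tau=r^{12s}$. Apply the same lemma to $a_s+(\tau/r)b_s$ and $a_s+r\tau b_s$, with weights $r/(r+1)$ and $1/(r+1)$. Their barycenter is $a_s+\tau b_s$, and $V\le\tau(\varphi_s^+-\varphi_s^-)$. By \eqref{quiet},
\begin{equation}\label{error}
|\varepsilon(\tau)|\le72\sqrt{K\tau/r}+|\varepsilon(\tau/r)|+|\varepsilon(r\tau)|/r\le93\sqrt{K\tau/r}.
\end{equation}
By Lemma \ref{properties}, the point $a_s+\tau b_s$ depends on the quarter only through $r^{6s}(\chi(d_s)-\chi(d'_s))$. It is therefore the same for the quarters $(1,1)$ and $(-1,-1)$. The values of $\tau\xi$ on these two quarters differ by $2r^{6s}=2\sqrt\tau$. Hence \eqref{error} gives $2\sqrt\tau\le186\sqrt{K\tau/r}$, that is, $K\ge r/93^2$.
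\end{proof}

We can now state the main result.

\begin{theorem}\label{main}
Let $n\ge14$. For every integer $r\ge22$ there is a set $G\subset\RR^n\times\RR^n$ with at most $r^{6r}$ elements such that
\[
L_k(G)\le15000\,k^42^k\quad\mbox{for all }k,\qquad\mbox{and}\qquad10^{-4}r\le L(G)<\infty.
\]
In particular, no choice of $k$ and $C$ makes \eqref{FP} true in $\RR^n$.
\end{theorem}
\begin{proof}
For $n=14$, take $G^r_M$ with $M$ large and use Propositions \ref{small} and \ref{large}. Taking $k=|G|$ shows that $L(G)$ is finite. For $n>14$, append zero coordinates. This changes neither $L$ nor $L_k$, because extensions pass between $\RR^{14}$ and $\RR^n$ by composition with the inclusion and the orthogonal projection.
\end{proof}

\begin{corollary}\label{twocones}
Let $n\ge14$, and let $k$ and $C$ be given. There is a system \eqref{system} with $m=2$, $A_1=0$, $A_2$ skew and linear, and $B_i=N_{C_i}$ for polyhedral cones $C_i$, whose set \eqref{data} satisfies $L_k(G)\le1$ and $L(G)>C$. The origin solves this system.
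\end{corollary}
\begin{proof}
Apply Lemma \ref{cones} to the sets of Theorem \ref{main}. Divide the skew map by $15000(nk+1)^42^{nk+1}$, and take $r$ large.
\end{proof}

\begin{corollary}\label{compact}
For $n\ge14$ there is a compact set $G\subset\RR^n\times\RR^n$ such that $L_k(G)<\infty$ for every $k$, but $G$ has no Lipschitz monotone extension.
\end{corollary}
\begin{proof}
Let $A$ be monotone and $K$-Lipschitz, with $K\ge1$ and $A(0)=0$. Let $\phi(t)$ equal $0$ on $[0,1]$, $8K(t-1)$ on $[1,3]$, and $\max\{16K,t\}$ for $t\ge3$. Put
\[
\hat A(x)=\min\{1,(3-\|x\|)_+\}A(x)+\phi(\|x\|)\,x/\|x\|,\qquad \hat A(0)=0.
\]
The first term is $4K$-Lipschitz, and it is locally monotone outside the shell $2\le\|x\|\le3$. The Jacobian of the second is symmetric with eigenvalues in $[0,8K]$, and these are at least $4K$ on the shell. So $\hat A$ is monotone and $12K$-Lipschitz. It equals $A$ for $\|x\|\le1$ and the identity for $\|x\|\ge16K$.

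Let $H_r$ be the set from Theorem \ref{main}, multiplied by a positive scalar so that it lies over the unit ball. Choose disjoint closed balls with centers $z_r$ and radii $\rho_r$ that avoid the origin and shrink to it. Put $\varepsilon_r=\rho_r/(16\max\{1,L(H_r)\})$ and
\[
G=\{(0,0)\}\cup\bigcup_{r\ge22}\big((z_r,z_r)+\varepsilon_rH_r\big).
\]
Then $G$ is compact and $L(G)\ge\sup_rL(H_r)=\infty$. Given $k$ points of $G$, let $A_r$ be an optimal extension of $(0,0)$ and the corresponding points of $H_r$. Use $z_r+\varepsilon_r\hat A_r((x-z_r)/\varepsilon_r)$ on each of the finitely many balls involved, and the identity elsewhere. This map is a monotone extension of the $k$ points. Its Lipschitz constant is at most $12\sup_r\max\{1,L_{k+1}(H_r)\}$, which is finite.
\end{proof}

\section{Conclusions}
In dimension at least $14$, no bounded number of points determines, even up to a constant factor, the Lipschitz constant needed to merge the forward operators of a system. For every fixed $k$, Theorem \ref{main} shows that $L/L_k$ can be at least of order $\log m/\log\log m$ on $m$ data points. For strongly monotone data, Theorem \ref{logbound} limits the loss to a logarithmic factor. That factor cannot be replaced by a constant when $n\geq14$: replace $(x,u)$ by $(x,u+\gamma x)$ in Theorem \ref{main}, let $\gamma\downarrow0$, and use the Arzel\`a--Ascoli theorem.

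On the line, piecewise linear interpolation gives $L=L_2$. We have not settled \eqref{FP} for $2\le n\le13$. We also do not know whether, in fixed dimension, the condition number can be removed from Theorem \ref{logbound}.

\end{document}
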